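# Private Higher-Order Accuracy from Three Noisy Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Chadha, Duchi and Kuditipudi state that, under classical bootstrap regularity conditions, the CDF of the studentized mean can be estimated at a point with $\varepsilon$ differential privacy and error $O_P(1/(\varepsilon n))$. We give a short proof that uses no resampling. For a fixed distribution with a finite sixth moment that satisfies Cramér's condition, and for $\varepsilon\le 1$, three noisy sample moments give expected error $O(1/(\sqrt\varepsilon\, n))$ at each point. The same bound holds uniformly over the line up to a logarithmic factor. The proof quotes only the Laplace mechanism and Esseen's smoothing inequality, and it derives the Edgeworth expansion that it needs.

## 1 Introduction

A confidence interval for a mean is calibrated by estimating the distribution of the studentized sample mean. For regular populations, the normal approximation does this with error of order $n^{-1/2}$, and the bootstrap with error of order $n^{-1}$. When the data are sensitive, one would like to keep the faster rate under differential privacy.

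The main result of Chadha, Duchi and Kuditipudi [5, Theorem 3] is that this is possible, with error $O_P(1/(\varepsilon n))$. Their mechanism runs bootstraps on disjoint blocks of data, truncates the results around their median, and releases a noisy average.

We prove this theorem from two facts. First, up to $O(1/n)$, the CDF at a fixed point depends on the population only through its skewness, which enters with a factor $n^{-1/2}$. Second, clipping and Laplace noise estimate the skewness to within $O((n\varepsilon)^{-1/2})$. The first fact is classical but usually takes a long argument, so we include a short one. We replace the studentized mean by an ordinary i.i.d. sum, and bound the cost of doing so by conditioning on half of the sample.

We assume six moments and Cramér's condition. The data need not be bounded, and the mechanism needs no bounds on the population parameters. The resulting Theorem 2 implies Theorems 3 and 4 of [5], with better rates. For completeness, we also prove their unstudentized Theorems 1 and 2, assuming only four moments and positive variance.

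### 1.1 Preliminaries

Let $X,X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on $\mathbb R$ with mean $\theta$ and variance $\sigma^2>0$, where $n\ge2$. Write $\mu_j=\mathbb EX^j$ for the moments and $\gamma=\mathbb E(X-\theta)^3/\sigma^3$ for the skewness. Let $\overline X$ be the sample mean and $\widehat\sigma^2=\frac1{n-1}\sum_k(X_k-\overline X)^2$. As in [5], the targets are

$$
J_n(t)=\mathbb P\big(\sqrt n(\theta-\overline X)\le t\big),
\qquad
J_n^{\rm st}(t)=\mathbb P\left(\frac{\sqrt n(\overline X-\theta)}{\widehat\sigma}\le t\right),
$$

with the ratio set to zero if $\widehat\sigma=0$. We write $\Phi$ and $\phi$ for the standard normal CDF and density.

The theorems in [5] are stated informally and refer to Hall [14] for their hypotheses. For the studentized bootstrap, those hypotheses are sufficiently many moments and Cramér's condition on the pair $(X,X^2)$. We need only $\mathbb EX^6<\infty$ and Cramér's condition on $X$ itself:

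$$
\limsup_{|v|\to\infty}|\mathbb Ee^{ivX}|<1. \tag{C}
$$

Condition (C) holds whenever $P$ has a nonzero absolutely continuous part. Constants $C$, and those implicit in $O(\cdot)$ within proofs, depend only on $P$ and may change from line to line. Our bounds are in expectation, so they imply $O_P$ bounds by Markov's inequality.

**Definition 1.1.** A randomized map $M$ is *$\varepsilon$ differentially private* if $\mathbb P(M(x)\in A)\le e^\varepsilon\,\mathbb P(M(x')\in A)$ for all measurable $A$ and all $x,x'\in\mathbb R^n$ that differ in one coordinate.

Except in Section 2.3, we take $0<\varepsilon\le1$, and $\varepsilon$ may depend on $n$. A fixed $\varepsilon>1$ is covered by running the mechanism with $\varepsilon=1$.

We quote three standard results. The third is used only for the unstudentized mean.

**Laplace mechanism** [9]. Suppose that changing one record moves a vector statistic by at most $D$ in $\ell_1$ norm. Adding independent Laplace noise of scale $D/\varepsilon$ to each coordinate is then $\varepsilon$ differentially private, and so is any function of the result.

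**Smoothing inequality** [11, XVI.3]. Let $F$ be a CDF with mean zero and characteristic function $f$. Let $G$ have limits $0$ and $1$ at $-\infty$ and $+\infty$, and a bounded integrable derivative. Suppose $g(\omega)=\int e^{i\omega x}G'(x)\,dx$ is continuously differentiable with $g'(0)=0$. Then for all $T>0$,

$$
\|F-G\|_\infty\le\frac1\pi\int_{-T}^T\frac{|f(\omega)-g(\omega)|}{|\omega|}\,d\omega+\frac{24\|G'\|_\infty}{\pi T}. \tag{1}
$$

**Berry–Esseen theorem** [11, XVI.5]. If $Y_1,\dots,Y_n$ are i.i.d. with mean zero, variance $y>0$ and third absolute moment $\rho$, then the CDF of $n^{-1/2}\sum_kY_k$ is uniformly within $3\rho/(y^{3/2}\sqrt n)$ of $\Phi(\cdot/\sqrt y)$.

### 1.2 Related work

The closest work is [5], which builds on the bag of little bootstraps [18] and gives no proofs. Its sequel [6] proves coverage error $\tilde O(n^{-1/2})$ for unstudentized procedures. Other private resampling methods appear in [8, 19, 22]. We know of no written proof of Theorem 3 of [5], so our comparison is with the route indicated there. The standard analysis of that mechanism needs an Edgeworth expansion under $P$, a second expansion under the discrete empirical distribution of each block, a private treatment of the median, and control of the truncated average. We need only the first of these, together with one use of the Laplace mechanism.

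Estimating the coefficients of an Edgeworth expansion is a classical alternative to the bootstrap; see Hall [12], Bhattacharya and Qumsiyeh [4], and Putter and van Zwet [20]. Clipping before adding noise is likewise standard for private means under moment assumptions [1, 17]. Our mechanism combines these two ideas.

The expansion in Proposition 1 is not new, and sharper forms are known. See Bhattacharya and Ghosh [3], Hall [13], Bentkus, Götze and van Zwet [2], and Hall and Wang [15]. Our proof borrows the passage to a self-normalized sum from Efron [10], and the linearization of its denominator from the self-normalized deviation literature [16, 21]. Controlling a nonlinear remainder through a concentration inequality for the linear part is also an established method [7]. Here that step takes only a few lines, because the remainder is bounded by the larger of two quantities that each depend on half of the sample.

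## 2 Main Results

Write $[x]_\kappa=\max\{-\kappa,\min\{x,\kappa\}\}$ and $q(t)=(2t^2+1)\phi(t)/6$.

> **Algorithm 1: Private skewness correction**
>
> **Input:** data $X_{1:n}$, privacy parameter $\varepsilon$
>
> **Output:** estimates of the functions $J_n$ and $J_n^{\rm st}$
>
> 1. Set $\kappa\leftarrow\sqrt{n\varepsilon}$.
> 2. For $j=1,2,3$, set $\tilde\mu_j\leftarrow\frac1n\sum_k[X_k^j]_\kappa+\xi_j$, with independent $\xi_j\sim\mathrm{Lap}(0,6/\kappa)$.
> 3. Set $\tilde\sigma\leftarrow|\tilde\mu_2-\tilde\mu_1^2|^{1/2}$ and $\tilde\gamma\leftarrow\big[(\tilde\mu_3-3\tilde\mu_1\tilde\mu_2+2\tilde\mu_1^3)/\tilde\sigma^3\big]_\kappa$.
> 4. **Return** $\widehat J_n(t)=\Phi(t/\tilde\sigma)$ and $\widehat J_n^{\rm st}(t)=\Phi(t)+\tilde\gamma\,q(t)/\sqrt n$.

The noise has a density, so $\tilde\sigma>0$ almost surely.

**Lemma 1.** *Algorithm 1 is $\varepsilon$ differentially private. If $j\le3$ and $\mu_{2j}<\infty$, then $\mathbb E(\tilde\mu_j-\mu_j)^2\le C/\kappa^2$. If $\mu_6<\infty$, then $\mathbb E|\tilde\gamma-\gamma|\le C/\kappa$.*

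*Proof.* Changing one record moves the three clipped averages by at most $6\kappa/n$ in $\ell_1$ norm. Since $6\kappa/(n\varepsilon)=6/\kappa$, the algorithm is private.

The inequality $|x-[x]_\kappa|\le x^2/\kappa$ bounds the bias of $\tilde\mu_j$ by $\mu_{2j}/\kappa$. Adding the sampling and noise variances, and using $\kappa^2\le n$, gives

$$
\mathbb E(\tilde\mu_j-\mu_j)^2\le\frac{\mu_{2j}^2}{\kappa^2}+\frac{\mu_{2j}}n+\frac{72}{\kappa^2}\le\frac C{\kappa^2}.
$$

If $\kappa<|\gamma|$, then $|\tilde\gamma-\gamma|\le2|\gamma|\le2\gamma^2/\kappa$. Suppose instead that $\kappa\ge|\gamma|$. Then the clipping in step 3 cannot increase the error, and it leaves an error of at most $2\kappa$. Because $\sigma>0$, skewness is a Lipschitz function of the first three moments on a ball of some radius $r>0$ around $\mu=(\mu_1,\mu_2,\mu_3)$. Let $\Delta=\|\tilde\mu-\mu\|_2$. Treating the cases $\Delta\le r$ and $\Delta>r$ separately gives

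$$
|\tilde\gamma-\gamma|\le C\Delta+2\kappa\Delta^2/r^2 .
$$

The right side has expectation at most $C/\kappa$. ∎

### 2.1 Upper bounds for estimating CDFs

We begin with the unstudentized mean, where we obtain Theorem 2 of [5] without logarithmic factors.

**Theorem 1.** *If $\mathbb EX^4<\infty$ and $0<\varepsilon\le1$, then $\mathbb E\|\widehat J_n-J_n\|_\infty\le C/\sqrt{n\varepsilon}$.*

*Proof.* Let $N_t(y)=\Phi(t/\sqrt y)$. By Berry–Esseen, $|J_n(t)-N_t(\sigma^2)|\le C/\sqrt n$. With $x=t/\sqrt y$, we have $N_t'(y)=-x\phi(x)/(2y)$ and $N_t''(y)=(3x-x^3)\phi(x)/(4y^2)$. Hence

$$
|N_t'(y)|+|N_t''(y)|\le C\qquad\text{for all }t\in\mathbb R,\ y\ge\sigma^2/2. \tag{2}
$$

It follows that $\sup_t|N_t(\tilde\sigma^2)-N_t(\sigma^2)|\le C(|\tilde\mu_1-\mu_1|+|\tilde\mu_2-\mu_2|)$. Indeed, (2) gives this when the sum on the right is below a small constant, and otherwise it holds because the left side is at most one. Now apply Lemma 1. ∎

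For the studentized mean we use the following expansion, which is proved in Section 2.2.

**Proposition 1.** *Suppose $\mathbb EX^4<\infty$ and (C) holds. Let $H_n=\Phi+\gamma q/\sqrt n$. Then for all $n\ge2$ and $t\in\mathbb R$,*

$$
|J_n^{\rm st}(t)-H_n(t)|\le C(1+|t|^3)/n .
$$

**Theorem 2 (main theorem).** *Suppose $\mathbb EX^6<\infty$ and (C) holds. For all $n\ge2$ and $0<\varepsilon\le1$, the $\varepsilon$ differentially private estimate $\widehat J_n^{\rm st}$ satisfies*

$$
\mathbb E\big|\widehat J_n^{\rm st}(t)-J_n^{\rm st}(t)\big|\le\frac Cn\left(\frac1{\sqrt\varepsilon}+|t|^3\right)\quad\text{for every }t\in\mathbb R, \tag{3}
$$

$$
\mathbb E\big\|\widehat J_n^{\rm st}-J_n^{\rm st}\big\|_\infty\le\frac Cn\left(\frac1{\sqrt\varepsilon}+(\log n)^{3/2}\right). \tag{4}
$$

*Proof.* By Lemma 1,

$$
\mathbb E\|\widehat J_n^{\rm st}-H_n\|_\infty=\frac{\|q\|_\infty}{\sqrt n}\,\mathbb E|\tilde\gamma-\gamma|\le\frac C{n\sqrt\varepsilon}.
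$$

Together with Proposition 1, this proves (3).

For (4), let $\tau=2\sqrt{\log n}$. Proposition 1 bounds $|J_n^{\rm st}-H_n|$ by $C\tau^3/n$ on $[-\tau,\tau]$. For $t\ge\tau$ we have $|1-H_n(t)|\le Ce^{-t^2/4}\le C/n$, and therefore

$$
0\le1-J_n^{\rm st}(t)\le1-J_n^{\rm st}(\tau)\le C\tau^3/n .
$$

The lower tail is handled in the same way, so $\|J_n^{\rm st}-H_n\|_\infty\le C\tau^3/n$. ∎

Since $\varepsilon^{-1/2}\le\varepsilon^{-1}$, bound (3) implies the rate $O_P(1/(\varepsilon n))$ of [5, Theorem 3]. Bound (4) improves the uniform rate $\tilde O(\varepsilon^{-1/2}n^{-3/4})$ of [5, Theorem 4] to $\tilde O(\varepsilon^{-1/2}n^{-1})$. If a monotone estimate is wanted, take the running maximum of $\widehat J_n^{\rm st}$ and clip it to $[0,1]$. This does not increase the uniform error.

Like those two theorems, Theorem 2 concerns the law of the ordinary studentized mean. We make no claim about other statistics, or about the question in [6] of higher-order coverage for intervals centered at a private estimate.

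### 2.2 From sums to the studentized mean

Throughout this section, assume $\mathbb EX^4<\infty$ and (C). Let $Z=(X-\theta)/\sigma$ and $W=Z^2-1$, and define $Z_k,W_k$ likewise. Then

$$
\mathbb EW=0,\qquad\mathbb E[WZ]=\gamma,\qquad\mathbb E|W|\le2,\qquad\mathbb EW^2<\infty .
$$

We first apply the textbook Fourier argument for sums [11, XVI.4] to the perturbed summand $Z-aW$.

**Lemma 2.** *For $m\ge1$ and $|a|\le1$, let $L_{m,a}=m^{-1/2}\sum_{k\le m}(Z_k-aW_k)$ and*

$$
G_{m,a}(x)=\Phi(x)+\gamma\phi(x)\left(ax+\frac{1-x^2}{6\sqrt m}\right).
$$

*Then $\sup_x|\mathbb P(L_{m,a}\le x)-G_{m,a}(x)|\le C(a^2+1/m)$. Consequently, for every interval $I$ of length $|I|$,*

$$
\mathbb P(L_{m,a}\in I)\le C(|I|+a^2+1/m). \tag{5}
$$

*Proof.* Both $G_{m,a}$ and its derivative are bounded by $C$. So (5) follows from the first claim, and in proving that claim we may assume $|a|\le\delta$ for a small constant $\delta>0$ chosen below.

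Put $h=a^2+1/m$ and $\psi(v)=\mathbb Ee^{iv(Z-aW)}$. The two transforms in (1) are

$$
f(\omega)=\psi(\omega/\sqrt m)^m,\qquad g(\omega)=e^{-\omega^2/2}\left(1+a\gamma\omega^2+\frac{\gamma(i\omega)^3}{6\sqrt m}\right).
$$

*Low frequencies.* Taylor's theorem gives $e^{-ivaW}=1-ivaW+O(a^2v^2W^2)$ and $\mathbb E[We^{ivZ}]=iv\gamma+O(v^2)$. Expanding $\mathbb Ee^{ivZ}$ to third order and using $2|a||v|^3\le a^2v^2+v^4$, we obtain

$$
\psi(v)=1-\frac{v^2}2+a\gamma v^2+\frac{\gamma(iv)^3}6+O(a^2v^2+v^4).
$$

For small $|v|$ we have $\log\psi(v)=\psi(v)-1+O(v^4)$. Thus, for $|\omega|\le\delta\sqrt m$,

$$
f(\omega)=e^{-\omega^2/2+z},\qquad z=a\gamma\omega^2+\frac{\gamma(i\omega)^3}{6\sqrt m}+O\left(a^2\omega^2+\frac{\omega^4}m\right).
$$

In particular $|z|\le C\omega^2(|a|+|\omega|/\sqrt m)$, with $C$ independent of $\delta$. Fix $\delta$ small enough that this is at most $\omega^2/4$. Since $|e^z-1-z|\le|z|^2e^{|z|}$,

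$$
|f(\omega)-g(\omega)|\le Ch(\omega^2+\omega^6)e^{-\omega^2/4}.
$$

These frequencies therefore contribute at most $Ch$ to the integral in (1).

*High frequencies.* If $|\mathbb Ee^{ivZ}|=1$ at some $v\ne0$, the same holds at all integer multiples of $v$, contrary to (C). So continuity and (C) give a constant $c\in(0,1/2)$ with $|\mathbb Ee^{ivZ}|\le1-2c$ for all $|v|\ge\delta$.

Take $T=c/h$, and note that $T\le m$. For $\delta\sqrt m\le|\omega|\le T$ and $v=\omega/\sqrt m$,

$$
|\psi(v)-\mathbb Ee^{ivZ}|\le|av|\,\mathbb E|W|\le\frac{2|a|}{\sqrt m}\cdot\frac ch\le c .
$$

On this range, $|f(\omega)|\le(1-c)^m$ and $|g(\omega)|\le Ce^{-\delta^2m/4}$. It contributes at most $Cm\big((1-c)^m+e^{-\delta^2m/4}\big)\le C/m$ to the integral. Finally, the last term of (1) is at most $C/T\le Ch$. ∎

*Proof of Proposition 1.* Let

$$
S=\frac1{\sqrt n}\sum_kZ_k,\qquad V=\Big(\frac1n\sum_kZ_k^2\Big)^{1/2},\qquad u=t\Big(1+\frac{t^2-1}n\Big)^{-1/2}.
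$$

For $n\ge2$ we have $|u|\le\sqrt2|t|$, $|u|<\sqrt n$, and $|u-t|\le C(1+|t|^3)/n$.

*Step 1: pass to $S/V$.* The event $\widehat\sigma=0$ has probability at most $p^{n-1}\le C/n$, where $p=\sup_xP(\{x\})<1$. Off this event, the studentized mean equals $R\sqrt{(n-1)/(n-R^2)}$ with $R=S/V$. This is strictly increasing in $R$ and equals $t$ at $R=u$. Hence

$$
J_n^{\rm st}(t)=\mathbb P(S\le uV)+O(1/n).
$$

*Step 2: linearize.* Set $a=u/(2\sqrt n)$, so that $|a|\le1/2$, and let $L=L_{n,a}=S-u(V^2-1)/2$. Then

$$
S-uV=L-u+u(V-1)^2/2 .
$$

Since $|V-1|\le|V^2-1|$, the events $\{S\le uV\}$ and $\{L\le u\}$ can differ only when

$$
|L-u|\le|u|(V^2-1)^2/2. \tag{6}
$$

*Step 3: condition on half of the sample.* Split the indices into sets $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $D_j=n^{-1}\sum_{k\in A_j}W_k$. Then $V^2-1=D_1+D_2$, so (6) implies that

$$
|L-u|\le2|u|D_j^2 \tag{7}
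$$

for at least one $j\in\{1,2\}$.

Fix $j$ and condition on the observations in $A_j$. The other $m\ge n/3$ observations form an independent copy of $L_{m,a}$. Event (7) confines this copy to a fixed interval of length $4|u|D_j^2\sqrt{n/m}$. By (5) and $\mathbb ED_j^2\le\mathbb EW^2/n$, the probability of (7) is at most

$$
C\big(|u|\,\mathbb ED_j^2+a^2+1/n\big)\le C(1+u^2)/n .
$$

*Step 4: evaluate.* Steps 1–3 and Lemma 2 give $J_n^{\rm st}(t)=G_{n,a}(u)+O((1+u^2)/n)$. By the choice of $a$,

$$
G_{n,a}(u)=\Phi(u)+\frac{\gamma\phi(u)}{\sqrt n}\left(\frac{u^2}2+\frac{1-u^2}6\right)=H_n(u).
$$

Since $\|H_n'\|_\infty\le C$, replacing $u$ by $t$ costs at most $C(1+|t|^3)/n$. ∎

This completes the proof of the main theorem.

### 2.3 The bootstrap ensemble

Theorem 1 of [5] concerns a particular mechanism, their Algorithm 2, so we prove it separately. Nothing above depends on this section.

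That mechanism shuffles the data and forms $s$ disjoint blocks of size $b=\lfloor n/s\rfloor$. From each block it draws $B$ resamples of size $n$ with replacement. It records the fraction of resamples with $\sqrt n(\text{block mean}-\text{resample mean})\le t$. Its output $\widehat J_n^{\rm ens}(t)$ is the average of these $s$ fractions plus $\mathrm{Lap}(0,1/(s\varepsilon))$ noise. (The pseudocode in [5] leaves the number of resamples unspecified and omits the division by it.)

**Proposition 2.** *Let $\varepsilon>0$, $1\le s\le n$ and $B\ge b$. Then $\widehat J_n^{\rm ens}(t)$ is $\varepsilon$ differentially private. If $\mathbb EX^4<\infty$, then for every $t$,*

$$
\mathbb E|\widehat J_n^{\rm ens}(t)-J_n(t)|\le C\left(\frac sn+\frac1{\sqrt n}\right)+\frac1{s\varepsilon}.
$$

*For $1/n\le\varepsilon\le1$ and $s=\lceil\sqrt{n/\varepsilon}\,\rceil$, this is at most $C/\sqrt{n\varepsilon}$.*

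*Proof.* Given the shuffle and the resampling indices, one record changes the average by at most $1/s$. This proves privacy. The noise has mean absolute value $1/(s\varepsilon)$. Replacing the fraction for each block $j$ by its exact resampling probability $p_j$ costs at most $(sB)^{-1/2}\le\sqrt{2/n}$ in expectation.

Let $y_j$ and $\rho_j$ be the variance and third absolute central moment of the empirical distribution of block $j$. The $y_j$ are i.i.d., and

$$
\mathbb Ey_j=\sigma^2(1-1/b),\qquad\mathbb E(y_j-\sigma^2)^2\le C/b,\qquad\mathbb E\rho_j\le C .
$$

If $y_j\ge\sigma^2/2$, then Berry–Esseen applied conditionally on the block, together with (2), gives

$$
\big|p_j-N_t(\sigma^2)-N_t'(\sigma^2)(y_j-\sigma^2)\big|\le C\rho_j/\sqrt n+C(y_j-\sigma^2)^2 .
$$

This also holds if $y_j<\sigma^2/2$, because the left side is then bounded and $(y_j-\sigma^2)^2\ge\sigma^4/4$. Now average over $j$ and use $\mathbb E|s^{-1}\sum_jy_j-\sigma^2|\le\sigma^2/b+C/\sqrt{sb}$. Since $sb\ge n/2$,

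$$
\mathbb E\Big|\frac1s\sum_jp_j-N_t(\sigma^2)\Big|\le C\left(\frac sn+\frac1{\sqrt n}\right).
$$

Finally, $|N_t(\sigma^2)-J_n(t)|\le C/\sqrt n$ by Berry–Esseen. ∎
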